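\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\C{\mathbb{C}}
\def\P{\mathcal{P}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\Z{\mathbb{Z}}

\title{Angular resolution and depth of planar time-frequency scattering transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The rotational uniform covering frames of Czaja and Li cut the frequency plane into annuli of constant width, and cut the $m$-th annulus into about $m$ sectors. We ask how many of these directions the scattering transform needs. Suppose that the $m$-th annulus is cut smoothly into $N_m$ equal sectors, where $N_m$ is non-decreasing. We prove that the transform of depth $K\geq 1$ is bounded below on $L^2(\R^2)$ if $N_m\geq cm^\gamma$ for some $\gamma>2^{1-K}$, and is not bounded below if $\liminf N_m/m^{2^{1-K}}=0$. Consequently, the energy decays exponentially, uniformly on $L^2(\R^2)$, if and only if $N_m$ grows at least like some positive power of $m$. If $N_m$ is bounded, as it is for radial filters, the depth needed to capture a fixed fraction of the energy of every input of bandwidth $R$ has exact order $\log\log R$.
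\end{abstract}

{\bf 2020 Math subject classification:} 42C15, 42B10, 68T07

\section{Introduction}

A scattering transform computes features of an image by alternating convolutions with the complex modulus, and by averaging after each step. Only finitely many steps can be carried out, so it matters how many are needed before the features account for a definite share of the energy of the input. The answer depends on how the filters divide the frequency plane. A fine division releases the energy early, but it makes every layer of the network wide.

Mallat introduced these transforms with wavelet filters \cite{mallat}. F\"uhr and Getter showed that the energy of a wavelet scattering transform can decay arbitrarily slowly \cite{fg}. Czaja and Li used \emph{uniform covering frames}, whose Fourier supports have bounded diameter. They proved that one layer then captures a fixed share of the energy of every input, so that the decay is exponential, uniformly on $L^2$ \cite{cl1}. To obtain rotational invariance, they arranged such frames on a polar grid \cite{cl2}. The annuli of this grid have constant width, and the $m$-th one is cut into about $m$ sectors. The resulting transform is invariant under a fixed finite group, so nearly all of these directions serve only to keep the sectors small.

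We ask how many of the directions are needed. We work in the plane, keep the annuli, and cut the $m$-th one into $N_m$ sectors, where $N_m$ is any non-decreasing sequence. The answer is a trade between angular resolution and depth: each additional layer halves the exponent that is required. For instance, let $N_m\asymp m^\gamma$, where $0<\gamma<1$ and $1/\gamma$ is not a power of two. Then the least depth at which the transform is bounded below on $L^2(\R^2)$ is exactly
\[
1+\lceil \log_2(1/\gamma)\rceil .
\]
Uniform exponential decay holds if $N_m$ grows at least like some positive power of $m$, however small, and it fails otherwise. The extreme case $N_m=1$ allows invariance under all of $O(2)$. There, and whenever $N_m$ is bounded, the depth required for inputs of bandwidth $R$ has order $\log\log R$. Section \ref{section background} contains the definitions.

The difficulty is that when $N_m$ is much smaller than $\sqrt m$, the sectors are long curved arcs. In Section \ref{section thin}, we use their curvature to show that a function with spectrum near an arc cannot concentrate on a set of low density. In Section \ref{section modulus}, we deduce that the modulus moves a fixed share of the energy from frequency $m$ to frequencies below $m^{1/2+\epsilon}$, while almost preserving the angular aperture. This is why the exponent $\gamma$ doubles from one layer to the next.

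Section \ref{section slow} shows that the doubling cannot be improved. We construct inputs whose frequencies lie on arithmetic progressions tangent to a circle, and whose modulus is close to a sum of functions of the same kind. The main result, Theorem \ref{thm main}, is assembled in Section \ref{section main}. Section \ref{section earlier} compares it with earlier work.

\section{Background}
\label{section background}

We write $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. The norm of $L^2(\R^2)$ is $\|\cdot\|$, and the \emph{spectrum} of $f$ is the support of $\hat f$. We identify $\R^2$ with $\C$ when convenient. The letters $c$ and $C$ denote positive constants that may change from line to line.

Fix a non-negative even $\eta\in C^\infty(\R)$, supported in $[-1,1]$, such that $\sum_{m\in\Z}\eta(t-m)^2=1$. Let $\beta_1=1$. For $N\geq 2$, let $\beta_N$ be the $2\pi$-periodic function that equals $\eta(N\phi/2\pi)$ for $|\phi|\leq\pi$.

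\begin{definition}
Let $N_1\leq N_2\leq\cdots$ be positive integers, and let $\P=\{(m,j)\colon m\geq1,\ 0\leq j<N_m\}$. The \emph{polar frame} with \emph{angular resolution} $(N_m)$ is the family $\{f_0\}\cup\{f_p\colon p\in\P\}$ given by
\[
\hat{f_0}(\xi)=\eta(|\xi|),
\qquad
\hat{f_{m,j}}(\xi)=\eta(|\xi|-m)\,\beta_{N_m}\Big(\arg\xi-\frac{2\pi j}{N_m}\Big).
\]
We call $\{\xi\colon m-1\leq|\xi|\leq m+1\}$ the \emph{$m$-th annulus}.
\end{definition}

These are Schwartz functions, and
\begin{equation}
\label{eq frame}
|\hat{f_0}|^2+\sum_{p\in\P}|\hat{f_p}|^2=1.
\end{equation}
If $N_m=m^*B$, where $m^*$ is the power of two in $[m,2m)$, we obtain a rotational uniform covering frame in the sense of \cite{cl2}. If $N_m=1$ for all $m$, every filter is radial.

Let $U[p]f=|f*f_p|$ for $p\in\P$, and let $U[p]=U[p_k]\cdots U[p_1]$ for $p\in\P^k$. For $k=0$ this is the identity.

\begin{definition}
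The \emph{scattering transform of depth $K$} is
\[
\S[K](f)=\{U[p]f*f_0\colon p\in\P^k,\ 0\leq k\leq K\}.
\]
Its norm in $L^2\ell^2$ is denoted $E_K(f)$. We say that $\S[K]$ is \emph{bounded below} if $E_K(f)\geq c\|f\|$ for some $c>0$ and all $f\in L^2(\R^2)$. The energy that reaches layer $K$ is $W_K(f)=\sum_{p\in\P^K}\|U[p]f\|^2$.
\end{definition}

By definition, $E_0(f)=\|f*f_0\|$ and
\begin{equation}
\label{eq rec}
E_K(f)^2=\|f*f_0\|^2+\sum_{p\in\P}E_{K-1}(|f*f_p|)^2.
\end{equation}
In particular, $E_K^2$ is additive over any finite family of functions such that no filter meets the spectra of two of them. Induction with (\ref{eq frame}) and (\ref{eq rec}) gives the standard facts \cite{mallat}, \cite[Proposition 3.1]{cl1}
\begin{equation}
\label{eq basic}
E_K(f)^2+W_{K+1}(f)=\|f\|^2,
\qquad
|E_K(f)-E_K(g)|\leq\|f-g\|.
\end{equation}
The next estimate goes back to Mallat \cite{mallat}, and it is the main step in \cite[Proposition 3.3]{cl1}.

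\begin{proposition}
\label{prop disc}
There is $C>0$ such that $\|\hat v\|_{L^2(\Omega)}\leq C\,\||v|*f_0\|$ for every $v\in L^2(\R^2)$ and every disc $\Omega$ of radius one.
\end{proposition}

\begin{proof}
Choose a Schwartz function $\varphi\geq0$ such that $\hat\varphi(0)=1$ and $\hat{f_0}\geq1/2$ on the support of $\hat\varphi$. Then $|\hat\varphi(\xi)|\geq1/2$ for $|\xi|\leq c$. If $\varphi_\zeta(x)=e(x\cdot\zeta)\varphi(x)$, then $|v*\varphi_\zeta|\leq|v|*\varphi$. Hence
\[
\|\hat v\|_{L^2(|\xi-\zeta|\leq c)}\leq2\|v*\varphi_\zeta\|\leq2\||v|*\varphi\|\leq4\||v|*f_0\|.
\]
A bounded number of discs of radius $c$ cover $\Omega$.
\end{proof}

We also need an elementary observation. Let $0<w\leq1/2$, and suppose that the spectrum of $g\in L^2(\R^2)$ lies within distance $\delta$ of the arc $\{me^{i\phi}\colon|\phi|\leq w\}$. Every chord of this arc makes an angle at most $w$ with the $\xi_2$-axis, and $\tan w\leq2w\leq1$. Therefore
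\begin{equation}
\label{eq chord}
|\xi_1|\leq2w|\xi_2|+4\delta\quad\text{on the spectrum of }|g|^2.
\end{equation}

\section{Non-concentration on sets of low density}
\label{section thin}

In this section, we fix $0<\epsilon<1/2$, a power of two $r\geq1$, and a function $v\in L^2(\R^2)$ with spectrum in
\begin{equation}
\label{eq spec}
\big\{\xi\colon \big||\xi|-1\big|\leq r^{-2-2\epsilon},\ |\arg\xi|\leq1/2\big\}.
\end{equation}
Constants depend only on $\epsilon$. We will show that $v$ has little energy on any set that has low density at scale $r$. For our application, the estimate must not lose any factor that grows with $r$.

Intervals denoted $\theta,\tau,\sigma$ are dyadic subintervals of $[-1/2,1/2)$ of length at least $1/r$, and $\theta$ always has length exactly $1/r$. An interval of length $2^{-l}$ has \emph{generation} $l$, and $3\sigma$ is the concentric interval of three times the length of $\sigma$. Let $v_\tau$ be the Fourier restriction of $v$ to $\{\arg\xi\in\tau\}$.

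A \emph{Whitney pair} is an ordered pair $t=(\tau,\tau')$ of intervals of the same length $b$ that do not touch, but whose parents touch. The gap between $\tau$ and $\tau'$ is $b$ or $2b$, and each interval belongs to at most six pairs. Let $J_t$ be the smallest closed interval that contains $\tau\cup\tau'$. If $\theta$ and $\theta'$ do not touch, then exactly one pair satisfies $\theta\subseteq\tau$ and $\theta'\subseteq\tau'$. Hence
\begin{equation}
\label{eq whitney}
|v|^2\leq3\sum_\theta|v_\theta|^2+\sum_t v_\tau\overline{v_{\tau'}}.
\end{equation}

Let $e_\tau$ be the unit vector whose argument is the midpoint of $\tau$. For $\rho>0$, we define a rectangle and its dual by
\begin{align*}
T(\tau,\rho)&=\{x\colon|x\cdot e_\tau|\leq\rho/|\tau|,\ |x\cdot e_\tau^\perp|\leq\rho\},\\
T(\tau,\rho)^*&=\{\xi\colon|\xi\cdot e_\tau|\leq|\tau|/\rho,\ |\xi\cdot e_\tau^\perp|\leq1/\rho\}.
\end{align*}
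If $|\tau|\leq|\sigma|$ and $\tau\subseteq7\sigma$, the angle between $e_\tau$ and $e_\sigma$ is at most $4|\sigma|$, and so
\begin{equation}
\label{eq incl}
T(\sigma,\rho)\subseteq C\,T(\tau,\rho),
\qquad
T(\tau,\rho)\subseteq C\,T(\sigma,\rho|\sigma|/|\tau|).
\end{equation}

For such a rectangle $T$, let $|\cdot|_T$ be the norm with unit ball $T$, and let $\omega_T(x)=c|T|^{-1}(1+|x|_T)^{-3}$, normalized to have integral one. By linear changes of variables in one fixed Schwartz function, we obtain even functions $\chi_T\geq0$ with spectrum in $T^*$ such that $\chi_T\geq1$ on $T$. If $g\in L^1(\R^2)$ has spectrum in $CT^*$, it is reproduced by convolution with a Schwartz function adapted to $T$, and hence
\begin{equation}
\label{eq repro}
|g|\leq C\,|g|*\omega_T.
\end{equation}
The \emph{local energies at scale $\rho$} are
\[
y_\theta=|v_\theta|^2*\omega_{T(\theta,\rho)},
\qquad
y_\tau=\sum_{\theta\subseteq\tau}y_\theta.
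\]
They satisfy
\begin{equation}
\label{eq y}
\sum_\theta\int y_\theta=\|v\|^2,
\qquad
y_\theta(x+z)\leq(1+|z|_{T(\theta,\rho)})^3\,y_\theta(x).
\end{equation}

The first proposition is a local form of the classical bilinear estimate for the circle.

\begin{proposition}
\label{prop bil}
Let $100r\leq\rho\leq r^{1+2\epsilon}$, let $(\tau,\tau')$ be a Whitney pair, and let $B=T(\tau,\rho)$. For all $x\in\R^2$, the local energies at scale $\rho$ satisfy
\[
\frac1{|B|}\int_{x+B}|v_\tau v_{\tau'}|^2\leq C\,y_\tau(x)\,y_{\tau'}(x).
\]
\end{proposition}

\begin{proof}
Let $b=|\tau|$, $F=v_\tau\chi_B(\cdot-x)$, and $F'=v_{\tau'}\chi_B(\cdot-x)$. Note that $r^{-2-2\epsilon}\leq1/(r\rho)\leq b/\rho$. Adding an element of $B^*$ to a frequency of $v_\tau$ or $v_{\tau'}$ changes its modulus by at most $Cb/\rho$ and its argument by at most $1/(4r)$. Thus the spectra of $F$ and $F'$ lie in the $Cb/\rho$-neighborhoods $A$ and $A'$ of two arcs whose tangent directions differ by at least $b/2$ and at most $2$. It follows that $|A\cap(A'+\xi)|\leq C(b/\rho)^2/b\leq C/|B|$ for every $\xi$. By Plancherel and Cauchy--Schwarz,
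\begin{equation}
\label{eq bil1}
\int_{x+B}|v_\tau v_{\tau'}|^2\leq\|F\overline{F'}\|^2\leq C|B|^{-1}\|F\|^2\|F'\|^2.
\end{equation}
The spectra of the functions $v_\theta\chi_B(\cdot-x)$ have bounded overlap, so
\[
\|F\|^2\leq C\sum_{\theta\subseteq\tau}(|v_\theta|^2*\chi_B^2)(x),
\]
and likewise for $F'$. Let $\theta\subseteq\tau\cup\tau'$. On the spectrum of $|v_\theta|^2*\chi_B^2$, we have $|\xi|\leq4/\rho$. By (\ref{eq chord}), we also have $|\xi\cdot e_\theta|\leq|\xi|/r+4r^{-2-2\epsilon}\leq8/(r\rho)$. This spectrum therefore lies in $8T(\theta,\rho)^*$, and (\ref{eq repro}) gives
\[
|v_\theta|^2*\chi_B^2\leq C\,y_\theta*\chi_B^2\leq C|B|\,y_\theta.
\]
The last step uses (\ref{eq y}) and the inclusion $B\subseteq CT(\theta,\rho)$. Substituting into (\ref{eq bil1}) proves the claim.
\end{proof}

Summing this estimate over all generations would cost a factor $\log r$. The next proposition shows that the pairs which pass over a small set of points cost much less.

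\begin{proposition}
\label{prop marks}
Let $\Lambda\subseteq\R$ have fewer than $2^k$ elements, and let $\mathcal T$ be a family of Whitney pairs such that $J_t$ meets $\Lambda$ for every $t\in\mathcal T$. For any numbers $y_\theta\geq0$, with $y_\tau=\sum_{\theta\subseteq\tau}y_\theta$,
\[
\sum_{t\in\mathcal T}\min(y_\tau,y_{\tau'})\leq24k\sum_{\theta\subseteq\bigcup_{t\in\mathcal T}J_t}y_\theta.
\]
\end{proposition}

\begin{proof}
We use induction on $k$, and there is nothing to prove if $\Lambda$ is empty. Choose $\lambda\in\Lambda$ with fewer than $2^{k-1}$ elements of $\Lambda$ on each side of it. Suppose that $\lambda\in J_t$, and let $b=|\tau|$. One of the intervals $\tau,\tau'$ lies entirely at distance between $b/2$ and $4b$ from $\lambda$. We bound the minimum by the term of that interval. A given $\theta$ then occurs for at most four values of $b$, and so for at most $24$ pairs.

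For each remaining pair, $J_t$ lies strictly on one side of $\lambda$. The two sides involve different intervals $\theta$, and the induction hypothesis applies to each of them.
\end{proof}

\begin{theorem}
\label{thm thin}
Let $v$ have spectrum in (\ref{eq spec}), and let $0<\vartheta\leq1$. Suppose that $X\subseteq\R^2$ is measurable and that $|X\cap Q|\leq\vartheta|Q|$ for every axis-parallel square $Q$ of side $r$. Then
\[
\int_X|v|^2\leq C\vartheta^{1/2}\|v\|^2,
\]
where $C$ depends only on $\epsilon$.
\end{theorem}

\begin{proof}
If both sides of $T$ are at least $r$, then $\omega_T$ varies by a bounded factor on each square of side $r$, so
\begin{equation}
\label{eq dens}
1_X*\omega_T\leq C\vartheta.
\end{equation}
Applying (\ref{eq repro}) to $|v_\theta|^2$ with $T=[-r,r]^2$, we get $\sum_\theta\int_X|v_\theta|^2\leq C\vartheta\|v\|^2$. Since $|v|^2\leq r\sum_\theta|v_\theta|^2$, this proves the theorem when $r^\epsilon<2^8$. Assume now that $r^\epsilon\geq2^8$. By (\ref{eq whitney}), it remains to bound $\sum_t|\int_Xv_\tau\overline{v_{\tau'}}|$. We discard the pairs for which $v_\tau$ or $v_{\tau'}$ vanishes identically.

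\medskip
\emph{Step 1: classes of pairs.} Let $d_0=2^n$ be the largest power of two with $2^{d_0}\leq r^\epsilon$. For $0\leq i\leq n$, set
\[
d_i=2^{n-i},\qquad\rho_i=r\,2^{2d_0-d_i}.
\]
Then $100r\leq\rho_i\leq r^{1+2\epsilon}$, $\rho_0=2^{d_0}r$, and $\rho_i=2^{d_i}\rho_{i-1}$. For $t=(\tau,\tau')$, let $\sigma_i(t)$ be the smallest dyadic interval that strictly contains $\tau$ and whose generation is divisible by $d_i$. The pairs with $\sigma_i(t)=\sigma$ form the \emph{class} $(i,\sigma)$. They satisfy
\[
|\sigma|\leq2^{d_i}|\tau|,\qquad J_t\subseteq3\sigma.
\]
Each class is contained in a class with $i=0$, and a class with $i=n$ has at most six members. Since $\log_2r<2d_0/\epsilon$, at most $C2^i$ generations are divisible by $d_i$. Thus, for every $\theta$ and $i$,
\begin{equation}
\label{eq count}
\theta\subseteq3\sigma\quad\text{for at most }C2^i\text{ classes }(i,\sigma).
\end{equation}

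\emph{Step 2: localization.} For a pair $t$ with $b=|\tau|$, let $S=T(\sigma_0(t),\rho_0)$. Every $z\in S^*$ satisfies $|z|\leq b/50$ and $|z\cdot e_\tau|\leq2|\sigma_0(t)|/\rho_0\leq2b^2$. Hence the spectrum of $v_\tau\overline{v_{\tau'}}\chi_S(\cdot-x)$ lies in
\[
\Omega_t=\{\xi\colon b/2\leq|\xi|\leq5b,\ |\xi\cdot e_\tau|\leq Cb^2\}.
\]
A point of $\Omega_t$ determines $b$ up to a bounded factor, and it determines $e_\tau$ up to an angle $Cb$. So these sets have bounded overlap. Define
\[
a_t(x)=\frac1{|S|}\int_{\Omega_t}\big|\big(1_X\chi_S(\cdot-x)\big)^\wedge\big|^2,
\qquad
\kappa_t=\frac1{|S|}\,|v_\tau v_{\tau'}|^2*\chi_S^2.
\]
We insert $1=\|\chi_S\|^{-2}\int\chi_S(\cdot-x)^2\,dx$ into the integral over $X$, and use Plancherel and Cauchy--Schwarz for each $x$. This gives
\begin{equation}
\label{eq loc}
\Big|\int_Xv_\tau\overline{v_{\tau'}}\Big|\leq C\int(a_t\kappa_t)^{1/2}.
\end{equation}
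All pairs in a class share the same $S$. By bounded overlap and (\ref{eq dens}), there is $C_0$ such that, for every class and every $x$,
\begin{equation}
\label{eq mass}
\sum_{t\in(i,\sigma)}a_t(x)\leq C_0\vartheta.
\end{equation}
Moreover, $S\subseteq CT(\theta,\rho_i)$ whenever $\theta\subseteq J_t$. Convolving Proposition \ref{prop bil} with $|S|^{-1}\chi_S^2$ and using (\ref{eq y}), we find that at each scale $\rho=\rho_i$,
\begin{equation}
\label{eq kappa}
\frac1{|B|}\int_{x+B}\kappa_t\leq C\,y_\tau(x)\,y_{\tau'}(x),\qquad B=T(\tau,\rho).
\end{equation}

\emph{Step 3: selection.} For each class $(i,\sigma)$, we tile the plane by translates of $T(\sigma,\rho_i)$, which we call its \emph{cells}. For a cell $Q$, let $a_t(Q)$ be the average of $a_t$ over $Q$. For each $t$ in the class, place the mass $a_t(Q)$ at the midpoint of $J_t$. By (\ref{eq mass}), the resulting measure on $\R$ has mass at most $C_0\vartheta$. Taking quantiles, we choose a set $\Lambda$ of at most $16^i$ points such that every component of $\R\setminus\Lambda$ has mass at most $16^{-i}C_0\vartheta$. For $i=0$, we take $\Lambda$ to be empty. For $i=n$, we take $\Lambda$ to be the set of all the midpoints.

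A pair $t$ of the class is \emph{selected at stage $i$} on $Q$ if $J_t$ meets $\Lambda$. For a fixed $\theta$, the unselected intervals $J_t$ that contain $\theta$ all lie in one component of $\R\setminus\Lambda$. Hence
\begin{equation}
\label{eq unsel}
\sum_{\substack{t\in(i,\sigma)\text{ unselected on }Q\\ \theta\subseteq J_t}}a_t(Q)\leq16^{-i}C_0\vartheta.
\end{equation}
Let $G_{i,t}$ be the union of the cells on which $t$ is selected at stage $i$. Since $G_{0,t}$ is empty and $G_{n,t}=\R^2$, the sets $G_{i,t}\setminus G_{i-1,t}$, for $1\leq i\leq n$, cover the plane. By Cauchy--Schwarz,
\begin{equation}
\label{eq cs}
\sum_t\int(a_t\kappa_t)^{1/2}\leq\sum_{i=1}^n(I_iI_i')^{1/2},
\end{equation}
where, with the local energies taken at scale $\rho_{i-1}$,
\[
I_i=\sum_t\int_{\R^2\setminus G_{i-1,t}}a_t\,(y_\tau+y_{\tau'}),
\qquad
I_i'=\sum_t\int_{G_{i,t}}\frac{\kappa_t}{y_\tau+y_{\tau'}}.
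\]

\emph{Step 4: the two factors.} Let $Q$ be a cell of a class $(i-1,\sigma)$, and let $\theta\subseteq3\sigma$. By (\ref{eq incl}) and (\ref{eq y}), $y_\theta$ varies by a bounded factor on $Q$. So $\int_Qa_ty_\theta\leq Ca_t(Q)\int_Qy_\theta$. We sum over the unselected pairs with (\ref{eq unsel}), then over the cells, and then over the classes with (\ref{eq count}). The result is
\[
I_i\leq C\,2^i\,16^{-i}\,\vartheta\,\|v\|^2.
\]

Now let $Q$ be a cell of a class $(i,\sigma)$, let $t$ belong to this class, and let $B=T(\tau,\rho_{i-1})$. Since $\rho_{i-1}|\sigma|/|\tau|\leq\rho_i$, the second inclusion in (\ref{eq incl}) shows that $Q+B$ lies in a concentric dilate $CQ$. The function $y_\tau+y_{\tau'}$ varies by a bounded factor on translates of $B$. Thus (\ref{eq kappa}) gives
\[
\int_Q\frac{\kappa_t}{y_\tau+y_{\tau'}}
\leq\int_{Q+B}\Big(\frac1{|B|}\int_{x+B}\frac{\kappa_t}{y_\tau+y_{\tau'}}\Big)dx
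\leq C\int_{CQ}\min(y_\tau,y_{\tau'}).
\]
By Proposition \ref{prop marks} with $k=4i+1$, the sum of these integrals over the pairs selected on $Q$ is at most $Ci\sum_{\theta\subseteq3\sigma}\int_{CQ}y_\theta$. The dilated cells of one class have bounded overlap, so (\ref{eq count}) yields
\[
I_i'\leq C\,i\,2^i\,\|v\|^2.
\]
Therefore $(I_iI_i')^{1/2}\leq Ci^{1/2}2^{-i}\vartheta^{1/2}\|v\|^2$. This is summable in $i$, and the theorem follows from (\ref{eq loc}) and (\ref{eq cs}).
\end{proof}

\section{The spectrum of the modulus}
\label{section modulus}

For an integer $m\geq1$ and $0<w\leq1/2$, let
\[
\Gamma(m,w)=\{\xi\colon m-1\leq|\xi|\leq m+1,\ |\arg\xi|\leq w\}.
\]
If $g$ has spectrum in $\Gamma(m,w)$, then (\ref{eq chord}) places the spectrum of $|g|^2$ near a double cone of aperture about $w$. The spectrum of $|g|$ need not lie there. We will instead bound most of $|g|$ by a function whose spectrum almost does. That function is built from square roots, which we control as follows.

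\begin{proposition}
\label{prop sqrt}
Let $Y\geq0$ have integral one and spectrum in $\{|\xi_i|\leq M\}$, where $i\in\{1,2\}$. If $h=\sqrt Y$, then for every $\ell>0$,
\[
\int_{|\xi_i|\geq\ell M}|\hat h|^2\leq\frac\pi\ell.
\]
\end{proposition}

\begin{proof}
Let $z$ be the vector of length $s$ along the $i$-th axis. By Bernstein's inequality in $L^1$,
\[
\int|e(s\xi_i)-1|^2|\hat h(\xi)|^2\,d\xi=\|h(\cdot+z)-h\|^2\leq\|Y(\cdot+z)-Y\|_{L^1}\leq2\pi Ms.
\]
We average over $0\leq s\leq1/(\ell M)$. The right side becomes $\pi/\ell$. If $|\xi_i|\geq\ell M$, the average of $|e(s\xi_i)-1|^2$ is at least $2-1/\pi>1$.
\end{proof}

\begin{proposition}
\label{prop step}
For every $0<\epsilon<1/2$ and $\delta>0$, there is $C_1>0$ with the following property. For all $m\geq1$, $0<w\leq1/2$, and $v\in L^2(\R^2)$,
\[
\|\hat v\|_{L^2(\Gamma(m,w))}\leq C_1\big\|\hat{|v|}\big\|_{L^2(\Omega)}+\delta\|v\|,
\]
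where
\[
\Omega=\big\{\xi\colon|\xi_2|\leq C_1m^{1/2+\epsilon},\ |\xi_1|\leq C_1(1+m^\epsilon w|\xi_2|)\big\}.
\]
\end{proposition}

\begin{proof}
Choose $g$ with spectrum in $\Gamma(m,w)$ such that $\|g\|=1$ and $\<v,g\>=\|\hat v\|_{L^2(\Gamma(m,w))}$. Let $n=\lceil1/\epsilon\rceil$ and $M_j=m^{(1/2+\epsilon)j/n}$ for $0\leq j\leq n$. Then $M_0=1$ and $M_j\leq m^\epsilon M_{j-1}$. Let $A_j$ be the Fourier multiplier with symbol $(1-|\xi_2|/M_j)_+$, which is convolution in $x_2$ with a Fej\'er kernel. Define
\[
Y_n=A_n(|g|^2),\qquad Y_{j-1}=A_{j-1}Y_j,\qquad h_j=\sqrt{Y_j}.
\]
Then $\|h_j\|=1$. By (\ref{eq chord}), the spectrum of $Y_j$ lies in $\{|\xi_2|\leq M_j,\ |\xi_1|\leq4+2wM_j\}$.

We first show that a multiple of $h_n$ dominates most of $g$. For $\lambda\geq4$, let $X=\{|g|>\lambda h_n\}$. Let $I$ be a segment of length $1/(2M_n)$ parallel to the $x_2$-axis. The kernel of $A_n$ is at least $4M_n/\pi^2$ on $[-|I|,|I|]$, so $Y_n\geq(4M_n/\pi^2)\int_I|g|^2$ on $I$. By Chebyshev's inequality, $X$ occupies at most a fraction $5/\lambda^2$ of $I$.

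Let $r$ be the largest power of two with $r\leq m^{1/2-\epsilon}$. Then $|I|<r/m\leq2|I|$, so $X$ has density at most $10/\lambda^2$ in each axis-parallel square of side $r/m$. Also, $1/m\leq r^{-2-2\epsilon}$. We apply Theorem \ref{thm thin} to the function $g(\cdot/m)$ and the set $mX$, and obtain $\int_X|g|^2\leq C/\lambda$. For a suitable $\lambda=\lambda(\epsilon,\delta)$, this implies
\begin{equation}
\label{eq dom}
\<v,g\>\leq\lambda\<|v|,h_n\>+\tfrac12\delta\|v\|.
\end{equation}

Next, Jensen's inequality gives $A_{j-1}h_j\leq h_{j-1}$. Hence
\[
h_n\leq H:=h_0+\sum_{j=1}^n(h_j-A_{j-1}h_j).
\]
The symbol of $1-A_{j-1}$ is $\min(1,|\xi_2|/M_{j-1})$, so $\|H\|\leq n+1$. Let $\ell\geq1$. By Proposition \ref{prop sqrt}, the Fourier transform of $h_j-A_{j-1}h_j$ has energy at most $2\pi/\ell+1/\ell^2\leq9/\ell$ outside the set
\[
\{M_{j-1}/\ell\leq|\xi_2|\leq\ell M_j,\ |\xi_1|\leq\ell(4+2wM_j)\}.
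\]
On this set, $|\xi_1|\leq4\ell+2\ell^2m^\epsilon w|\xi_2|$. Similarly, $\hat{h_0}$ has energy at most $9/\ell$ outside $\{|\xi_1|\leq5\ell,\ |\xi_2|\leq\ell\}$. If $C_1\geq5\ell^2$, all of these sets lie in $\Omega$, and so
\[
\<|v|,h_n\>\leq\<|v|,H\>\leq(n+1)\Big(\big\|\hat{|v|}\big\|_{L^2(\Omega)}+3\ell^{-1/2}\|v\|\Big).
\]
Choose $\ell$ such that $3\lambda(n+1)\ell^{-1/2}\leq\delta/2$, and let $C_1=\max(5\ell^2,\lambda(n+1))$. The claim follows from (\ref{eq dom}).
\end{proof}

We now iterate this estimate. For $0<\gamma\leq1$, a \emph{$\gamma$-arc} is a rotated copy of $\Gamma(m,m^{-\gamma}/2)$ for some $m\geq1$.

\begin{proposition}
\label{prop iter}
Fix any polar frame. Suppose that $k=0$ and $\gamma=1$, or that $k\geq1$ and $2^{-k}<\gamma\leq1$. For every $\delta>0$, there is $C>0$ such that, for all $\gamma$-arcs $\Gamma$ and all $v\in L^2(\R^2)$,
\[
\|\hat v\|_{L^2(\Gamma)}\leq C\,E_k(|v|)+\delta\|v\|.
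\]
\end{proposition}

\begin{proof}
The $1$-arcs have bounded diameter, so Proposition \ref{prop disc} gives the case $k=0$. Let $k\geq1$. There is an exponent $\gamma'<2\gamma$ for which the statement holds at depth $k-1$. Indeed, we take $\gamma'=1$ if $k=1$, and $2^{1-k}<\gamma'<\min(1,2\gamma)$ otherwise. Choose $0<\epsilon<1/2$ with $\gamma-\epsilon\geq\gamma'(1/2+\epsilon)$.

Use coordinates in which $\Gamma=\Gamma(m,w)$, where $w=m^{-\gamma}/2$, and let $u=|v|$. Proposition \ref{prop step} gives
\begin{equation}
\label{eq it}
\|\hat v\|_{L^2(\Gamma)}\leq C_1\|\hat u\|_{L^2(\Omega)}+\tfrac12\delta\|v\|.
\end{equation}
By the choice of $\epsilon$, we have $m^\epsilon w\leq(m^{1/2+\epsilon})^{-\gamma'}\leq1$. So if the $m'$-th annulus meets $\Omega$, then $m'\leq Cm^{1/2+\epsilon}$, and hence $m^\epsilon w\leq C(m')^{-\gamma'}$. On the intersection of this annulus with $\Omega$, we therefore have $|\xi_1|\leq C(m')^{1-\gamma'}$. It follows that the intersection is covered by at most $C_2$ of the $\gamma'$-arcs, where $C_2$ does not depend on $m$ or $m'$.

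We apply the statement at depth $k-1$ to each $u*f_p$, with $\delta'$ in place of $\delta$. By (\ref{eq frame}) and (\ref{eq rec}),
\begin{align*}
\|\hat u\|_{L^2(\Omega)}^2
&\leq\|u*f_0\|^2+C_2\sum_{p\in\P}\big(C\,E_{k-1}(|u*f_p|)+\delta'\|u*f_p\|\big)^2\\
&\leq C\,E_k(u)^2+2C_2(\delta')^2\|v\|^2.
\end{align*}
The constants $C_1$ and $C_2$ do not depend on $\delta'$. We choose $\delta'$ such that $C_1(2C_2)^{1/2}\delta'\leq\delta/2$, and substitute into (\ref{eq it}).
\end{proof}

\section{Inputs that retain their energy}
\label{section slow}

We turn to the opposite direction. Fix a polar frame and integers $K\geq1$ and $D\geq10$. Let $P=D^{3^{K+2}}$, and suppose that $R$ is an integer with
\begin{equation}
\label{eq R}
R\geq(P^3N_R)^{2^{K-1}}.
\end{equation}
Our goal is an input of bandwidth $R$ for which $E_K(f)\leq CK\|f\|/D$. We begin with its frequencies. Write $N=N_R$, and set
\[
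L_k=D^{3^k},\qquad r_0=4,\qquad r_1=16PN,\qquad r_k=Pr_{k-1}^2\quad(2\leq k\leq K).
\]
Then $r_k\geq Pr_{k-1}^2$ for $1\leq k\leq K$, and
\begin{equation}
\label{eq par}
P\geq(DL_1\cdots L_K)^2,\qquad2D^Kr_K\leq Pr_K=(16P^2N)^{2^{K-1}}\leq R.
\end{equation}
For $\zeta\in\C\setminus\{0\}$, let $\nu_\zeta=i\zeta/|\zeta|$. Define $Z_0=\{4\}$ and
\[
Z_k=\{r_k\nu_\zeta+j\zeta\colon\zeta\in Z_{k-1},\ j\in\Z,\ |j|<L_k\}.
\]
Thus each $\zeta\in Z_{k-1}$ is the common difference of a progression in $Z_k$, and this progression is tangent to the circle of radius $r_k$. We call a triple $(k,n,s)$ \emph{admissible} if $0\leq k\leq K$, if $n$ is an integer with $1\leq n\leq L_{k+1}\cdots L_K$, and if $s\geq nr_k$.

\begin{proposition}
\label{prop geom}
Let $(k,n,s)$ be admissible, with $k\geq1$. The vectors $\xi=s\nu_\zeta+nj\zeta$, for $\zeta\in Z_{k-1}$ and $|j|<L_k$, are pairwise linearly independent over $\R$, and
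\[
s\leq|\xi|\leq s+\frac1D,\qquad\Big|\arg\xi-\frac{k\pi}2\Big|\leq\frac1{DN}.
\]
In particular, this holds for the elements of $Z_k$, with $s=r_k$.
\end{proposition}

\begin{proof}
We use induction on $k$. We also prove that the arguments of the elements of $Z_k$ are $1/r_k$-separated, and that they lie within $(L_1+\dots+L_k)/(PN)$ of $k\pi/2$. Both assertions are trivial for $Z_0$. Since $r_{k-1}\leq|\zeta|\leq2r_{k-1}$ and $\nu_\zeta$ is perpendicular to $\zeta$, (\ref{eq par}) gives
\[
0\leq|\xi|-s\leq\frac{(2nL_kr_{k-1})^2}{2nr_k}\leq\frac{2nL_k^2}P\leq\frac1D.
\]
Next, $\arg\xi=\arg\zeta+\pi/2-\arctan(nj|\zeta|/s)$, and
\[
\frac{n|j||\zeta|}s\leq\frac{2L_kr_{k-1}}{r_k}\leq\min\Big(\frac{L_k}{PN},\frac1{10r_{k-1}}\Big).
\]
The first bound in the minimum gives the estimates on $\arg\xi$. By the second, arguments that come from different $\zeta$ differ by at least $1/(2r_{k-1})$. For a fixed $\zeta$, the argument is strictly monotone in $j$. If $n=1$ and $s=r_k$, its consecutive values differ by at least $|\zeta|/(2r_k)\geq1/r_k$. Finally, vectors with distinct arguments in an interval shorter than $\pi$ are pairwise linearly independent.
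\end{proof}

We build the input from these frequencies in three steps.

\begin{enumerate}
\item
We first pass to almost periodic functions. Fix a Schwartz function $\psi\geq0$ with compact spectrum and $\|\psi\|=1$, and let $\psi_T=T^{-1}\psi(\cdot/T)$. If $F$ is a uniform limit of trigonometric polynomials, then so is $|F|$, and we set
\[
\|F\|_*=\lim_{T\to\infty}\|\psi_TF\|,\qquad E_t^*(F)=\limsup_{T\to\infty}E_t(\psi_TF).
\]
Here $\|F\|_*^2$ is the mean value of $|F|^2$. By (\ref{eq basic}), $E_t^*$ is $1$-Lipschitz with respect to $\|\cdot\|_*$. Let $F$ be a trigonometric polynomial. Then $(\psi_TF)*f_p-\psi_T\,(F*f_p)\to0$ in $L^2$, and only finitely many $p$ contribute. Hence (\ref{eq rec}) gives $E_0^*(F)=\|F*f_0\|_*$ and
\begin{equation}
\label{eq rec2}
E_t^*(F)^2\leq\|F*f_0\|_*^2+\sum_{p\in\P}E_{t-1}^*(|F*f_p|)^2.
\end{equation}
Suppose that $F_1,\dots,F_q$ are trigonometric polynomials, and that frequencies of different $F_l$ have moduli at least $3$ apart. For large $T$, no filter meets the spectra of two of the $\psi_TF_l$. Therefore
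\begin{equation}
\label{eq add}
E_t^*(F_1+\dots+F_q)^2\leq E_t^*(F_1)^2+\dots+E_t^*(F_q)^2.
\end{equation}

\item
Let $\Phi_k(x)=\sum_{|j|<L_k}c_{k,j}\,e(jx)$ be the Fej\'er kernel, normalized in $L^2$. That is, $c_{k,j}$ is a positive multiple of $1-|j|/L_k$, and $\sum_jc_{k,j}^2=1$. Then $\Phi_k\geq0$ and $c_{k,0}^2\leq3/(2L_k)$. Give the element of $Z_0$ the weight $1$, and give $r_k\nu_\zeta+j\zeta\in Z_k$ the weight $a_\zeta c_{k,j}$, where $a_\zeta$ is the weight of $\zeta$. The squared weights of each $Z_k$ sum to one. Since $Z_{k-1}$ has at most $2^{k-1}D^{(3^k-3)/2}$ elements, Cauchy--Schwarz gives
\begin{equation}
\label{eq sparse}
\Big(c_{k,0}\sum_{\zeta\in Z_{k-1}}a_\zeta\Big)^2\leq2^kD^{-(3^k+3)/2}\leq D^{-2}.
\end{equation}

\item
For $s\in\R$, let $F_{0,n,s}(x)=e(sx_1)$, and for $k\geq1$ let
\[
F_{k,n,s}(x)=\sum_{\zeta\in Z_{k-1}}a_\zeta\,e(s\,x\cdot\nu_\zeta)\,\Phi_k(n\,x\cdot\zeta).
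\]
Then $F_{k,n,-s}=\overline{F_{k,n,s}}$, and for all $k\geq0$,
\begin{equation}
\label{eq self}
F_{k,n,nr_k}(x)=\sum_{\zeta\in Z_k}a_\zeta\,e(n\,x\cdot\zeta).
\end{equation}
For an admissible triple, a \emph{packet of type $(k,n,s)$} is a function $G=\alpha F_{k,n,s}+\alpha'F_{k,n,-s}$ with $\alpha,\alpha'\in\C$. By Proposition \ref{prop geom}, its frequencies have moduli in $[s,s+1]$, and $\|G\|_*^2=|\alpha|^2+|\alpha'|^2$.
\end{enumerate}

\begin{proposition}
\label{prop packet}
There is $C_3>0$, depending only on $\eta$, with the following property. If $G$ is a packet of type $(k,n,s)$, if $0\leq t\leq k$, and if $s\leq D^{K-t}r_K$, then
\[
E_t^*(G)\leq\frac{C_3t}D\,\|G\|_*.
\]
\end{proposition}

\begin{proof}
We use induction on $t$. Since $s\geq4$, we have $G*f_0=0$, which settles the case $t=0$. Let $t\geq1$, so that $k\geq1$.

We first study the modulus. Let $h(x)=|\alpha e(x)+\alpha'e(-x)|$, and let $b_l$ be its Fourier coefficients. The modulus does not increase the size of the derivative, so
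\[
\sum_l|b_l|^2=\|G\|_*^2,\qquad\sum_ll^2|b_l|^2\leq\|G\|_*^2,\qquad h^2\leq2\|G\|_*^2.
\]
Grouping the terms of $G$ by $\zeta$, we write $G=\sum_{\zeta\in Z_{k-1}}g_\zeta$, where
\[
|g_\zeta(x)|=a_\zeta\,h(s\,x\cdot\nu_\zeta)\,\Phi_k(n\,x\cdot\zeta).
\]
Let $H=\sum_\zeta|g_\zeta|$. Since $|G|\leq H$,
\[
(H-|G|)^2\leq H^2-|G|^2\leq2\sum_{\zeta\neq\zeta'}|g_\zeta||g_{\zeta'}|.
\]
Distinct $\zeta$ and $\zeta'$ are linearly independent, so $\Phi_k(n\,x\cdot\zeta)\Phi_k(n\,x\cdot\zeta')$ has mean value $c_{k,0}^2$. By (\ref{eq sparse}), it follows that $\|H-|G|\|_*\leq2\|G\|_*/D$.

Expanding $h$ gives $H=\sum_{l\in\Z}b_lF_{k,n,ls}$, and the functions $F_{k,n,ls}$ with $l\neq0$ are orthonormal. For $l=0$, identity (\ref{eq self}) gives
\[
F_{k,n,0}=c_{k,0}\sum_{\zeta\in Z_{k-1}}a_\zeta+\sum_{j=1}^{L_k-1}c_{k,j}\big(F_{k-1,nj,njr_{k-1}}+F_{k-1,nj,-njr_{k-1}}\big).
\]
Let $H'$ be obtained from $H$ by deleting the constant term and the terms with $|l|>D$. Each of the two deleted parts has norm at most $\|G\|_*/D$. Hence $\||G|-H'\|_*\leq4\|G\|_*/D$.

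The function $H'$ is a sum of packets of the admissible types
\[
(k-1,nj,njr_{k-1}),\quad1\leq j<L_k,\qquad\text{and}\qquad(k,n,ls),\quad1\leq l\leq D.
\]
Their squared norms sum to at most $\|G\|_*^2$. Since $nL_kr_{k-1}\leq s$, the third entries of these types are at least $4$ apart, and they are at most $D^{K-t+1}r_K$. By (\ref{eq add}) and the induction hypothesis,
\begin{equation}
\label{eq mod}
E_{t-1}^*(|G|)\leq\frac{4+C_3(t-1)}D\,\|G\|_*.
\end{equation}
This holds for every packet of type $(k,n,s)$.

We now study the filters. Let $\xi_0=si^k\in\C$, and for $p\in\P$ define
\[
G_p=\alpha\hat{f_p}(\xi_0)F_{k,n,s}+\alpha'\hat{f_p}(-\xi_0)F_{k,n,-s}.
\]
These are packets of type $(k,n,s)$, and $\sum_p\|G_p\|_*^2\leq\|G\|_*^2$ by (\ref{eq frame}). Let $\xi$ be a frequency of $F_{k,n,s}$. At most eight filters are non-zero at $\xi$ or at $\xi_0$. By (\ref{eq par}), they belong to annuli with $m\leq s+2\leq R$, so $N_m\leq N$. For each of them, Proposition \ref{prop geom} gives
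\[
|\hat{f_p}(\xi)-\hat{f_p}(\xi_0)|\leq\|\eta'\|_{L^\infty}\Big(\big||\xi|-s\big|+N\Big|\arg\xi-\frac{k\pi}2\Big|\Big)\leq\frac{2\|\eta'\|_{L^\infty}}D.
\]
The same holds for $-\xi$ and $-\xi_0$. Hence
\[
\Big(\sum_p\|G*f_p-G_p\|_*^2\Big)^{1/2}\leq\frac{6\|\eta'\|_{L^\infty}}D\,\|G\|_*.
\]
We combine this with (\ref{eq rec2}), the Lipschitz property of $E_{t-1}^*$, and (\ref{eq mod}) for each $G_p$. The claim follows with $C_3=4+6\|\eta'\|_{L^\infty}$.
\end{proof}

\begin{theorem}
\label{thm slow}
Let $K\geq1$, $D\geq10$, and $R$ be integers that satisfy (\ref{eq R}). There is a real-valued Schwartz function $f$, with spectrum in $\{|\xi|\leq R\}$, such that
\[
\|f\|=1\quad\text{and}\quad E_K(f)\leq\frac{2C_3K}D.
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop packet}, with $t=K$, to the real-valued packet $G=F_{K,1,r_K}+F_{K,1,-r_K}$. Then take $f=\psi_TG/\|\psi_TG\|$ for a sufficiently large $T$.
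\end{proof}

\section{Angular resolution and depth}
\label{section main}

The estimates of the last two sections meet at the exponent $2^{1-K}$, and together they give the main theorem.

\begin{theorem}
\label{thm main}
Consider a polar frame for $L^2(\R^2)$ with non-decreasing angular resolution $(N_m)$.
\begin{enumerate}[(a)]\itemsep+.5em
\item
\underline{Enough directions}: Let $K\geq1$. If $N_m\geq cm^\gamma$ for all $m$, where $c>0$ and $\gamma>2^{1-K}$, then $\S[K]$ is bounded below.

\item
\underline{Too few directions}: Let $K\geq1$. If $\liminf_{m\to\infty}N_m/m^{2^{1-K}}=0$, then $\S[K]$ is not bounded below, even on real-valued Schwartz functions.

\item
\underline{Uniform exponential decay}: There are $C>0$ and $\alpha\in(0,1)$ such that
\[
W_K(f)\leq C\alpha^K\|f\|^2\quad\text{for all }K\geq1\text{ and }f\in L^2(\R^2)
\]
if and only if $\inf_mN_m/m^\gamma>0$ for some $\gamma>0$. Otherwise, $\sup_{\|f\|=1}W_K(f)=1$ for every $K$.

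\item
\underline{Decay for every angular resolution}: There are $C>0$ and $\alpha\in(0,1)$, depending only on $\eta$, such that for all $K\geq1$ and $f\in L^2(\R^2)$,
\[
W_K(f)\leq C\alpha^K\int\log(3+|\xi|)\,|\hat f(\xi)|^2\,d\xi.
\]

\item
\underline{Boundedly many directions}: Suppose that $(N_m)$ is bounded, and fix $0<q<1$. Let $K(R)$ be the least $K$ such that $E_K(f)^2\geq q\|f\|^2$ for all $f\in L^2(\R^2)$ with spectrum in $\{|\xi|\leq R\}$. There is $C>0$ such that, for all sufficiently large $R$,
\[
\tfrac12\log\log R\leq K(R)\leq C\log\log R.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\indent
\begin{enumerate}[(a)]\itemsep+.5em
\item
Replace $\gamma$ by $\min(\gamma,1)$, so that Proposition \ref{prop iter} applies with $k=K-1$. There is $n_0$ such that the spectrum of each $f_p$ is covered by $n_0$ of the $\gamma$-arcs. Taking $\delta=1/(2n_0)$ and $v=f*f_p$, we obtain
\[
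\|f*f_p\|\leq C\,E_{K-1}(|f*f_p|)+\tfrac12\|f*f_p\|.
\]
We absorb the last term, square, and sum over $p$. By (\ref{eq frame}) and (\ref{eq rec}), this gives $\|f\|\leq CE_K(f)$.

\item
For every $D$, the hypothesis provides an integer $R$ that satisfies (\ref{eq R}). We let $D\to\infty$ in Theorem \ref{thm slow}.

\item
Suppose that $N_m\geq cm^\gamma$ with $\gamma>0$. By (a) and (\ref{eq basic}), there are $k\geq1$ and $\lambda<1$ such that $W_k(f)\leq\lambda\|f\|^2$ for all $f$. Then
\[
W_{K+k}(f)=\sum_{p\in\P^K}W_k(U[p]f)\leq\lambda W_K(f).
\]
Since $W_K(f)$ is non-increasing in $K$, it decays exponentially. If there is no such $\gamma$, then (b) applies for every $K$, and (\ref{eq basic}) shows that the supremum is one.

\item
Let $v$ have spectrum in the $m$-th annulus, with $\|v\|=1$, and let $u=|v|$. Seven rotated copies of $\Gamma(m,1/2)$ cover the annulus, and $\hat v$ has norm at least $1/3$ on one of them. We apply Proposition \ref{prop step} with $\epsilon=1/8$ and $\delta=1/6$. It shows that $\hat u$ has energy at least $c_0>0$ in a disc $\{|\xi|\leq Cm^{3/4}\}$.

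On this disc, $\log(1+|\xi|)\leq\frac34\log m+C$. Elsewhere, we use the bound $\log(1+|\xi|)\leq\log m+|\xi|/m$. Since $|\nabla u|\leq|\nabla v|$, we have $\int|\xi||\hat u|^2\leq m+1$. Thus, for a constant $C_4\geq1$,
\begin{equation}
\label{eq drift}
\int\log(1+|\xi|)\,|\hat u(\xi)|^2\,d\xi\leq(1-c_0/4)\log m+C_4.
\end{equation}
Define $m_0$ by $c_0\log m_0=8C_4$. By Proposition \ref{prop disc}, there is $c_1\in(0,1]$ such that $\|u*f_0\|^2\geq c_1$ whenever $m\leq m_0$. Let $A=2C_4/c_1$ and
\[
V(g)=\sum_{(m',j)\in\P}(\log m'+A)\,\|g*f_{m',j}\|^2.
\]
By (\ref{eq frame}),
\begin{equation}
\label{eq V}
V(g)\leq\int\log(1+|\xi|)\,|\hat g(\xi)|^2\,d\xi+A\big(\|g\|^2-\|g*f_0\|^2\big).
\end{equation}
Together with (\ref{eq drift}), this gives
\[
V(u)\leq
\begin{cases}
(1-c_0/4)\log m+(1-c_1/2)A&\text{if }m\leq m_0,\\
(1-c_0/8)\log m+A&\text{if }m>m_0.
\end{cases}
\]
Since $\log m_0>0$, there is $\alpha<1$, depending only on $\eta$, such that $V(u)\leq\alpha(\log m+A)$ in both cases. By homogeneity, $\sum_{p\in\P}V(|g*f_p|)\leq\alpha V(g)$ for every $g$. Since $A\geq1$, iteration yields
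\[
W_{K+1}(f)\leq\sum_{p\in\P^K}V(U[p]f)\leq\alpha^KV(f).
\]
The claim now follows from (\ref{eq V}).

\item
By (d), such inputs satisfy $W_{K+1}(f)\leq C\alpha^K\log(3+R)\|f\|^2$. With (\ref{eq basic}), this gives the upper bound. For the lower bound, let $K=\lfloor\frac12\log\log R\rfloor$ and $D=K^2$. The logarithm of the right side of (\ref{eq R}) is $O(6^K\log K)$. This is $o(\log R)$, because $\frac12\log6<1$. So for large $R$, Theorem \ref{thm slow} applies to $\lfloor R\rfloor$. It gives an input of norm one with $E_K(f)\leq2C_3/K<\sqrt q$, and hence $K(R)>K$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The theorem also applies to the invariant transforms of \cite[Section 4]{cl2}. Suppose that a compact group $G\subseteq O(2)$ permutes the filters. Following \cite{cl2}, replace the coefficient of the path $p$ by
\[
x\mapsto\Big(\int_G|(U[gp]f*f_0)(gx)|^2\,dg\Big)^{1/2},
\]
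where $dg$ is the normalized Haar measure. The new coefficients are invariant under the action of $G$ on $f$, and each layer keeps its norm. If $B$ divides every $N_m$, we may take the cyclic rotation group of order $B$. If $N_m=1$ for all $m$, we may take $G=O(2)$.
\end{remark}

\begin{remark}
The width can be truncated as well. Let $f$ have spectrum in $\{|\xi|\leq R\}$. By induction, $\sum_{p\in\P^k}\|\nabla U[p]f\|^2\leq\|\nabla f\|^2$. So at each layer, the annuli with $m>M$ receive energy at most $(R/M)^2\|f\|^2$. Deleting all paths that use these annuli lowers $E_K(f)^2$ by at most $K(R/M)^2\|f\|^2$. If $N_m\asymp m^\gamma$ with $\gamma>2^{1-K}$, a lower bound that is independent of $R$ is therefore obtained with $O(R^{1+\gamma})$ filters per node. A uniform covering frame needs at least $cR^2$ filters to cover the same band.
\end{remark}

\begin{remark}
The theorem does not decide the critical case $N_m\asymp m^{2^{1-K}}$. For $K=1$, the transform is bounded below by \cite{cl1,cl2}. The same is true for $K=2$. In that case, the spectrum of $v=f*f_p$ lies in a strip of bounded width, so the derivative of $|v|$ in the normal direction has norm at most $C\|v\|$. Half of the energy of $|v|$ then lies in a strip of bounded width through the origin. This strip meets each annulus in a set covered by boundedly many unit discs, and Proposition \ref{prop disc} gives $E_1(|v|)\geq c\|v\|$. We leave the critical case open for $K\geq3$, and we make no claim in dimensions above two.
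\end{remark}

\section{Relationship with earlier work}
\label{section earlier}

We compare Theorem \ref{thm main} with the known results on energy decay, and we identify the sources of the methods.

\begin{enumerate}
\item
Uniform exponential decay was proved by Czaja and Li for uniform covering frames \cite[Proposition 3.3]{cl1}. F\"uhr and Getter obtained it for filters with uniform frequency concentration \cite[Section 4]{fg}, and Getter obtained it on locally compact abelian groups under a bound on the measure of the thickened Fourier supports \cite{getter1}. These hypotheses all bound the size of the supports, and for a polar frame they force $N_m\geq cm$. Part (c) allows supports of diameter and area of order $m^{1-\gamma}$, for any $\gamma>0$, and shows that this is the exact limit for polar frames.

\item
For inputs with some smoothness, decay rates were obtained by Waldspurger \cite{wald}, by Wiatowski, Grohs, and B\"olcskei \cite{wgb}, and by F\"uhr and Getter \cite{fg}. Their filters satisfy analyticity conditions that radial filters do not. Getter recently proved that every Parseval filter bank whose low-pass multiplier is non-zero at the origin conserves energy, with a polynomial rate on Sobolev spaces \cite{getter2}. This covers all polar frames. For them, part (d) gives an exponential rate under a logarithmic smoothness condition. Part (e) shows that the resulting depth has the correct order when $N_m$ is bounded.

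\item
The slow inputs of \cite{fg} come from the dilation structure of wavelets, which polar frames lack. In \cite{getter2}, Getter designed a one-dimensional filter bank with subexponential decay, using the concentration of Dirichlet kernels and the Fourier series of $|\cos|$. Both ingredients have counterparts in Section \ref{section slow}. In our setting the filters are given, and the progressions must be fitted into annuli of constant width. The nested tangent progressions do this, and they produce the relation $r_k\asymp r_{k-1}^2$ behind the exponent $2^{1-K}$.

\item
Theorem \ref{thm thin} is a non-periodic relative of Zygmund's $L^4$ inequality for trigonometric polynomials with frequencies on a circle \cite{zygmund}. The bounded overlap of the sets $\Omega_t$ is the geometric fact used by Fefferman \cite{fefferman} and C\'ordoba \cite{cordoba}. The Whitney decomposition is used as in Tao, Vargas, and Vega \cite{tvv}, and the subdivision by quantiles and medians is in the spirit of Christ and Kiselev \cite{ck}. For related uncertainty principles, see \cite{svw} on thin sets and \cite{gjm} on annuli. Our argument adds the selection of pairs in stages, on cells adapted to shorter and shorter arcs, which removes the logarithmic loss.
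\end{enumerate}

Czaja and Li describe their frames as time-frequency counterparts of curvelets \cite[Section 6]{cl2}. At frequency $m$, their frames use about $m$ directions, whereas curvelets use about $m^{1/2}$ \cite{cd}. Theorem \ref{thm main} places these two rules at the start of the sequence $m,m^{1/2},m^{1/4},\dots$, whose $K$-th term gives the critical exponent for a polar scattering transform of depth $K$.

\end{document}
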